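# Almost Complete Reversal in Rank Aggregation: The Case of a Single Observed Pair of Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rank aggregation when full rankings of $K$ items follow a Plackett-Luce distribution and only the two items on a fixed pair of ranks are reported. Fahandar, Hüllermeier and Couso (2017) proved that Copeland and feedback arc set ranking recover the true order from such data. Their experiments led them to expect the same of most of eleven other methods, including Bradley-Terry-Luce (BTL) estimation. We show that all eleven are inconsistent, and that for suitable, widely spread weights the error is almost as large as possible. For every $K\ge13$, observing ranks 11 and 12 can make BTL converge to the exact reverse order on the last $K-11$ items. For large $K$, one choice of weights and of two neighboring ranks makes all eleven methods reverse all but $O(K/\log K)$ items. Among the pairs that avoid the last rank, the top two is the only one for which all the methods are always consistent. We also prove that BTL is consistent for best–worst observations.

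## 1. Introduction

Preferences are often recorded as fragments of a ranking, and the position of an item may decide whether it is recorded. Fahandar et al. (2017) model this by *rank-dependent coarsening*: a full ranking is drawn, and the items on a random set of ranks are revealed. For Plackett-Luce (PL) rankings and revealed pairs, they show that the better of two items always wins the majority of their comparisons in the population. Copeland ranking and three variants of feedback arc set (FAS) ranking are therefore consistent.

They also evaluate eleven score-based methods. In their main PL experiments, which have at most seven items, the same pair of ranks is revealed in every observation. All methods do well, and the authors suggest that most of them, BTL included, are consistent too. The proofs are left open.

Earlier work does not decide this question. Azari Soufiani et al. (2013, 2014) characterize the sets of rank pairs from which PL *parameters* are estimated consistently; see also Khetan and Oh (2016). However, biased parameters can still be in the right order. Score-based methods are known to misrank items for some transitive comparison matrices (Rajkumar and Agarwal, 2014; Bertrand et al., 2023) and some sampling schemes (Tang et al., 2025). Those examples are free to choose the matrix or the scheme, whereas here the PL weights and two ranks determine both. More recently, Migali et al. (2026) studied how to learn the top items under positional censoring for a wider class of ranking distributions. We are not aware of a published proof or refutation of the suggestion.

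We refute it for each of the eleven methods, using the same kind of coarsening as those experiments. Moreover, the normalized Kendall distance between the limiting prediction and the truth can tend to 1 as $K$ grows. A random guess has expected distance $1/2$, and Copeland has limiting distance 0 on the same data. After describing the setting (Sections 2 and 3) and the methods (Section 4), we present the counterexamples (Section 5) and identify pairs of ranks for which consistency does hold (Section 6).

## 2. Preliminaries and Notation

The items are $a_1,\dots,a_K$, and $\pi(i)$ is the rank of $a_i$ in the ranking $\pi$. We write $H_n=\sum_{l=1}^n1/l$.

Under the PL distribution $\boldsymbol{pl}_\theta$ with weights $\theta_i>0$, ranks are filled from the top, and each remaining item is drawn with probability proportional to its weight. For distinct weights, the target ranking $\pi^*$ sorts the items by decreasing weight. The "last $L$ items" are the last $L$ in $\pi^*$.

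We need two standard facts. First, suppose $\pi(i)<\pi(j)$, and let $\pi'$ be obtained by exchanging $a_i$ and $a_j$. The product formula for PL gives

$$
\frac{\boldsymbol{pl}_\theta(\pi)}{\boldsymbol{pl}_\theta(\pi')}=\prod_{t=\pi(i)+1}^{\pi(j)}\frac{R_t+\theta_i}{R_t+\theta_j},\tag{1}
$$

where $R_t$ is the total weight of the items other than $a_i,a_j$ on ranks $t,\dots,K$.

Second, a PL ranking is the order of independent exponential finishing times with rates $\theta_i$. For a set $U$ of items with total weight $\theta(U)$, this yields

$$
\mu(U):=\frac{P(U\text{ fills the last }|U|\text{ ranks})}{\theta(U)}=\int_0^\infty e^{-\theta(U)t}\prod_{l\notin U}(1-e^{-\theta_lt})\,dt.\tag{2}
$$

Indeed, both expressions are the expected time during which $U$ is the set of unfinished items.

## 3. Setting and Problems

### 3.1 The Data Generating Process

A coarsening $\lambda$ is a distribution on pairs of ranks $r<s$. Each of $N$ independent observations is produced by drawing $\pi\sim\boldsymbol{pl}_\theta$ and, independently, $(r,s)\sim\lambda$. It reports that the item on rank $r$ is preferred to the item on rank $s$. Thus $a_i\succ a_j$ is observed with probability

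$$
q_{i,j}=\sum_{r<s}\lambda_{r,s}\,P\big(\pi(i)=r,\ \pi(j)=s\big)>0 .
$$

"Observing ranks $(r,s)$" means $\lambda_{r,s}=1$. The *win rates* and *log-odds* are

$$
q'_{i,j}=\frac{q_{i,j}}{q_{i,j}+q_{j,i}},\qquad \ell_{i,j}=\ln\frac{q_{i,j}}{q_{j,i}},
$$

with $q'_{i,i}=1/2$ and $\ell_{i,i}=0$.

By (1), $\theta_i>\theta_j$ implies $q'_{i,j}>1/2$. This is Lemma 3 of Fahandar et al. (2017). A stronger property is *strong stochastic transitivity* (SST), which requires $q'_{i,k}\ge q'_{j,k}$ for all $k$ whenever $\theta_i>\theta_j$.

SST can already fail with four items. For $\theta=(100,10,2,1)$ and ranks $(1,3)$, the rounded values are:

| $j$ | $q_{1,j}$ | $q_{j,1}$ | $q_{1,j}/q_{j,1}$ |
|---|---|---|---|
| 3 | 0.4652 | 0.001724 | 270 |
| 4 | 0.2393 | 0.000918 | 261 |

So $a_4$ has a better record against $a_1$ than the stronger item $a_3$ has.

### 3.2 Problems

The example raises two questions.

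- Can misleading records against third items outweigh the correct direct comparisons, and how much of the ranking can they spoil?
- For which pairs of ranks is this impossible?

## 4. Rank Aggregation Methods

We use the abbreviations of Fahandar et al. (2017), who give the original sources. Each method sorts the items by decreasing score. We describe the *population scores*. The actual methods use observed frequencies in place of $q$. Unrestricted sums run over all $k\in\{1,\dots,K\}$.

### 4.1 Likelihood Methods

**BTL** and the method of Hastie and Tibshirani (**HT**) optimize the same objective, up to sign and a constant. Their scores $w_i>0$ solve

$$
\sum_{k\ne i}\frac{q_{i,k}w_k-q_{k,i}w_i}{w_i+w_k}=0\qquad\text{for all }i.\tag{3}
$$

The other nine methods depend only on $q'$, and we call them *win-rate methods*.

### 4.2 Additive Methods

**Borda**, least squares (**LS**) and **Price** order the items by $\sum_kf(q'_{i,k})$, where respectively

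$$
f(p)=p,\qquad f(p)=\ln\frac p{1-p},\qquad f(p)=-\frac1p .
$$

LS is oriented in the usual way, so that winning raises the score.

**BTL(R)** solves (3) with $q'$ in place of $q$, that is, $\sum_kq'_{i,k}=\sum_kw_i/(w_i+w_k)$. Since $x\mapsto\sum_kx/(x+w_k)$ is strictly increasing, it produces the Borda order.

### 4.3 Spectral and Coupling Methods

Rank centrality (**RC**), **MC3** and **WU1** all return the positive solution of

$$
\sum_k\big(q'_{i,k}w_k-q'_{k,i}w_i\big)=0\qquad\text{for all }i.\tag{4}
$$

We take **MC2** to be the chain that moves from $a_i$ to $a_k\ne a_i$ with probability proportional to $q'_{k,i}$, normalized so that these probabilities sum to one. Its stationary distribution is proportional to $\sum_{k\ne i}q'_{i,k}w_k$, where $w$ solves (4).

Finally, **WU2** (Wu et al., 2004) minimizes

$$
\sum_{i<k}\big(q'_{k,i}w_i-q'_{i,k}w_k\big)^2\tag{5}
$$

subject to a fixed positive value of $\sum_iw_i$.

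## 5. Inconsistency

All proofs are in the supplementary material below.

**Definition 1:** Fix $\lambda$ and distinct weights $\theta$. A method is *consistent* if its prediction equals $\pi^*$ with probability tending to one as $N\to\infty$. It *reverses* a set of items if, almost surely, for all sufficiently large $N$ it lists these items in the order opposite to $\pi^*$.

**Lemma 2:** The normalized scores of all eleven methods are continuous functions of a positive input matrix. If the population scores at $(\theta,\lambda)$ satisfy certain strict inequalities between items, then for all distinct weights sufficiently close to $\theta$, the empirical scores almost surely satisfy them for all large $N$.

We may therefore use tied weights in our constructions and separate them afterward.

### 5.1 Two Tiers of Items

Take $n$ *strong* items of weight 1 and $L=K-n\ge2$ *weak* items of weights $\theta_i=\epsilon\xi_i$, where the $\xi_i>0$ are distinct. We let $\epsilon\to0$ with everything else fixed. For $t\le n+1$, put

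$$
h_t=n+1-t,\qquad \tau_t=\sum_{u<t}\frac1{h_u}=H_n-H_{h_t}.
$$

Suppose $\lambda$ uses only ranks up to $n+1$. Let $E$ denote expectation over $(r,s)\sim\lambda$, write $G=1/(h_r(h_s+1))$, and define

$$
\kappa=\frac{E\big[\frac{\tau_s}{h_s+1}-G\big]}{E[1/h_s]}-\frac{E\big[\frac{\tau_r}{h_r+1}-G\big]}{E[1/h_r]},\qquad
\nu=\frac{E[G(\tau_s-\tau_r)]}{E[G]}>0.\tag{6}
$$

If $s=n+1$ has positive probability, the first quotient in $\kappa$ is read as zero.

**Lemma 3:** For weak items $a_i\neq a_j$, we have $q_{i,j}=O(\epsilon^2)$ and

$$
\ell_{i,k}-\ell_{j,k}=
\begin{cases}
\kappa(\theta_i-\theta_j)+O(\epsilon^2)&\text{if }a_k\text{ is strong},\\
\nu(\theta_i-\theta_j)+O(\epsilon^2)&\text{if }a_k\text{ is weak}.
\end{cases}
$$

The coefficient $\kappa$ can be negative, by a form of Simpson's paradox. Suppose neighboring ranks are observed and $h$ strong items remain when they are reached. A weak item then has odds of about $(h-1)/h$ against a strong one. If another weak item has taken an earlier rank, one more strong item remains, and these odds improve. The better of two weak items has weaker companions, so it receives this help less often. The effect accumulates over all earlier ranks, which produces the harmonic sums in (6).

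**Lemma 4:** In the two-tier model, the following hold.

(a) The BTL scores of weak items satisfy $\ln(w_i/w_j)=\kappa(\theta_i-\theta_j)+O(\epsilon^2)$.

(b) Suppose $\lambda$ uses only ranks up to $n$, and let $b=E[1/h_s]/E[1/h_r]>1$. If

$$
\frac{b}{(1+b)^2}\,n\kappa+\frac14L\nu<0,\tag{7}
$$

then for all small $\epsilon$, the population scores of all eleven methods are strictly decreasing in the weight on the weak items.

### 5.2 Reversal

**Theorem 5:** Let $r<s<K$ satisfy

$$
H_{s-1}-H_{s-r}>1+\frac1{s-r}.\tag{8}
$$

When ranks $(r,s)$ are observed, there are distinct weights for which BTL and HT reverse the last $K-s+1$ items. In particular, ranks $(11,12)$ can make them reverse the last $K-11$ items, for every $K\ge13$.

For $r$ and $s$ growing in proportion to $K$, condition (8) becomes $r/s>1-1/e$. Hence the proportion of all pairs of ranks covered by the theorem tends to $1/e$.

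**Theorem 6:**

(a) Suppose $2\le K-n<\frac8{27}\,n\,(H_n-\frac92)$. When ranks $(n-1,n)$ are observed, there are distinct weights for which all eleven methods reverse the last $K-n$ items.

(b) For every $m\ge2$ there are integers $g,c$ such that the following holds for all large $K$. Let $cK/\ln K\le t_0\le K-g-2$, and let $\lambda$ be any coarsening that uses only the ranks $t_0-m+1,\dots,t_0$. Then there are distinct weights for which all eleven methods reverse the last $K-t_0-g$ items.

For example, (a) applies with $n=100$ and $K=120$. For large $K$, it applies with $n=\lceil4K/\ln K\rceil$, and the fraction of inverted pairs is then at least

$$
1-\frac{2n}K=1-O\!\left(\frac1{\log K}\right).
$$

Part (b) shows that every coarsening of bounded span can cause such a reversal once it is moved to a suitable depth.

These proofs take the weak weights to zero, which makes the reversed score differences small. The next result shows that the error can also be large, even when all weights lie within a factor $O(\log K)$ of each other.

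**Proposition 7:** Take $n$ items of weight 1 and two items $a_i,a_j$ of weights $\xi_i/\ln n$ and $\xi_j/\ln n$, where $\xi_i>\xi_j>0$ are fixed. When ranks $(n,n+1)$ are observed, the population BTL scores satisfy

$$
\frac{w_i}{w_j}\longrightarrow\frac{1+e^{\xi_j}}{1+e^{\xi_i}}\qquad(n\to\infty).
$$

Thus a true ratio of 2 can be estimated as an arbitrarily small number.

### 5.3 The Best Items

The results so far concern the lower part of the ranking. A different construction shows that the win-rate methods can fail at the top as well.

**Theorem 8:** For every $m\ge1$, there are a number of items $K$, distinct weights, and a pair of neighboring observed ranks with the following property. All nine win-rate methods reverse the $m$ best items and, almost surely for all large $N$, put none of them in the first $m$ places.

## 6. Consistency

Some pairs of ranks at the ends of the list do give consistency.

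**Theorem 9:** Let $K\ge3$, and suppose ranks $(r,s)$ are observed.

(a) If $(r,s)$ is $(1,2)$ or $(K-1,K)$, then for all distinct weights, SST holds and all eleven methods are consistent.

(b) If $(r,s)$ is $(1,K)$ or $(2,K)$, then for all distinct weights, SST holds and all the methods, except possibly MC2 and WU2, are consistent.

(c) If $3\le s<K$, there are distinct weights for which SST fails and Price reverses the last $K-s+1$ items.

(d) For each $d\ge2$ and all sufficiently large $K$, SST fails at $(K-d,K)$ for some distinct weights.

That the bottom two ranks give unbiased comparisons is already part of the theory of rank breaking (Azari Soufiani et al., 2013).

Parts (a) and (c) settle all pairs with $s<K$: SST is guaranteed only for the top two ranks, and so is the consistency of all eleven methods together. With (d), they also show that for fixed $s-r$ and large $K$, only the top two and the bottom two ranks guarantee SST.

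## 7. Summary and Conclusion

We showed that the consistency theorems for Copeland and FAS cannot be extended to any of the eleven other methods studied by Fahandar et al. (2017). This remains so when the same pair of ranks is always observed. Nor can it be repaired by asking only for a nearly correct ranking, since the fraction of inverted pairs can tend to one.

These are worst-case statements about the large-sample limit, and the constructions use widely spread weights. They are compatible with good performance on small examples. We have not determined all pairs of ranks for which BTL is consistent, the smallest $K$ at which a single pair makes it fail, or whether it can miss the best item. The pairs $(r,K)$ with $3\le r\le K-2$ are also only partly classified.

---

# Supplementary Material

## A. Proof of Lemma 2

Continuity is clear for the additive scores. When all off-diagonal entries are positive, the BTL likelihood has a unique maximizer up to scale (Zermelo, 1929; Ford, 1957). The Hessian of the log-likelihood in the log-scores is negative definite modulo constants, so the maximizer is continuous by the implicit function theorem.

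Equation (4) describes the stationary distribution of an irreducible chain, which is unique and continuous. This also covers MC2.

A vector at which (5) vanishes has all its coordinates of the same sign. So (5) is positive definite on $\{\sum_iw_i=0\}$, and its constrained minimizer is unique and continuous.

The matrix $q$ is continuous in $\theta$, and the observed frequencies converge to it almost surely. This gives the second assertion. The empirical LS method omits pairs with win rate $0$, $1/2$ or $1$. For distinct weights, almost surely there are no such pairs once $N$ is large. ∎

## B. Proof of Lemma 3

Let $W$ be the total weak weight. If at least two weak items occupy ranks up to $n+1$, each of them is drawn while a strong item remains. Three or more weak items therefore occupy such ranks with probability $O(\epsilon^3)$. For weak $a_i\ne a_j$ and $u<t\le n+1$, it follows that

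$$
P\big(\pi(j)=u,\ \pi(i)=t\big)=\frac{\theta_i\theta_j}{h_u(h_t+1)}+O(\epsilon^3).\tag{9}
$$

Here $h_u$ and $h_t+1$ are the numbers of strong items left at the two draws when no third weak item intervenes. In particular, $q_{i,j}=\theta_i\theta_jE[G]+O(\epsilon^3)$.

**Strong opponents.** The probability that $a_i$ is the first weak item and has rank $t$ is exactly $\theta_ic_t$, where

$$
c_t=\frac1{h_t+W}\prod_{u<t}\frac{h_u}{h_u+W}.
$$

Adding the cases with one earlier weak item, by (9), gives

$$
P(\pi(i)=t)=\theta_i\Big(c_t+(W-\theta_i)\frac{\tau_t}{h_t+1}\Big)+O(\epsilon^3).
$$

Let $\alpha_i=\sum_{k\text{ strong}}q_{i,k}$ and $\beta_i=\sum_{k\text{ strong}}q_{k,i}$. We subtract the comparisons with weak opponents, again by (9), and obtain

$$
\begin{aligned}
\alpha_i/\theta_i&=E[c_r]+(W-\theta_i)\,E\Big[\frac{\tau_r}{h_r+1}-G\Big]+O(\epsilon^2),\\
\beta_i/\theta_i&=E[c_s]+(W-\theta_i)\,E\Big[\frac{\tau_s}{h_s+1}-G\Big]+O(\epsilon^2).
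\end{aligned}\tag{10}
$$

The $c_t$ do not depend on $i$. For $t\le n$ we have $c_t=1/h_t+O(\epsilon)$, while $c_{n+1}$ is of order $1/\epsilon$. Taking logarithms in (10) gives

$$
\ln\frac{\alpha_i}{\beta_i}-\ln\frac{\alpha_j}{\beta_j}=\kappa(\theta_i-\theta_j)+O(\epsilon^2).\tag{11}
$$

By symmetry, $\ell_{i,k}=\ln(\alpha_i/\beta_i)$ for every strong $a_k$. This proves the first case.

**Weak opponents.** Apply (1) to a ranking with $\pi(i)=r$ and $\pi(j)=s$. Every $R_t$ in the product is at least 1, so the ratio is $1+O(\epsilon)$. If no third weak item precedes rank $s$, then $R_t=h_{t-1}+O(\epsilon)$, and the ratio is

$$
1+(\theta_i-\theta_j)(\tau_s-\tau_r)+O(\epsilon^2).
$$

The remaining rankings have total probability $O(\epsilon^3)$. Hence

$$
q_{i,j}-q_{j,i}=\theta_i\theta_j(\theta_i-\theta_j)\,E[G(\tau_s-\tau_r)]+O(\epsilon^4).
$$

Dividing by $q_{j,i}$ gives $\ell_{i,j}=\nu(\theta_i-\theta_j)+O(\epsilon^2)$. This also holds for $i=j$, so the second case follows by subtraction. ∎

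## C. Proof of Lemma 4

**(a)** By symmetry and uniqueness, the strong items have a common score, which we normalize to 1. For a weak item $a_i$, let

$$
e_i=\sum_{j\text{ weak},\,j\ne i}\frac{q_{i,j}w_j-q_{j,i}w_i}{w_i+w_j}.
$$

Equation (3) reads $(\alpha_i-\beta_iw_i)/(1+w_i)+e_i=0$, so

$$
w_i=\frac{\alpha_i+e_i}{\beta_i-e_i}.\tag{12}
$$

Whatever the scores are, $|e_i|\le\sum_{j\text{ weak},\,j\neq i}(q_{i,j}+q_{j,i})=O(\epsilon^2)$. By (10), $\alpha_i$ and $\beta_i$ are at least of order $\epsilon$. Thus $w_i=(\alpha_i/\beta_i)(1+O(\epsilon))$, and (11) shows that $w_i/w_j=1+O(\epsilon)$ for all weak items.

Since also $q_{i,j}/q_{j,i}=1+O(\epsilon)$, the bound on $e_i$ improves to $O(\epsilon^3)$. Hence $w_i=(\alpha_i/\beta_i)(1+O(\epsilon^2))$, and (11) proves (a).

**(b)** Condition (7) forces $\kappa<0$, so (a) covers BTL and HT.

As $\epsilon\to0$, (10) and Appendix B show that

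$$
q'_{i,k}\to\frac{\bar w_i}{\bar w_i+\bar w_k},
$$

where $\bar w$ equals $b$ on strong items and 1 on weak items. For the limit matrix, $\bar w$ solves (4) and makes (5) zero. By Lemma 2, the suitably normalized RC and WU2 vectors both converge to $\bar w$.

Write (7) as $X+Y<0$, where $X<0<Y$ are its two terms. Fix weak items with $\delta=\theta_i-\theta_j>0$, and let $\Delta_k=q'_{i,k}-q'_{j,k}$. By Lemma 3, each $\Delta_k$ is $O(\delta)$, and

$$
\sum_{k\text{ strong}}\Delta_k=\delta\,(X+o(1)),\qquad\sum_{k\text{ weak}}\Delta_k=\delta\,(Y+o(1)).
$$

We show that, for each method, the score of $a_i$ minus that of $a_j$ is $\delta(uX+vY+o(1))$ with constants $u\ge v>0$. This suffices, because $uX+vY\le v(X+Y)<0$.

*Borda, LS and Price.* Here $u=f'(1/(1+b))$ and $v=f'(1/2)$. The three pairs $(u,v)$ are

$$
(1,1),\qquad\big((1+b)^2/b,\ 4\big),\qquad\big((1+b)^2,\ 4\big).
$$

BTL(R) has the same order as Borda.

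*RC, MC3 and WU1.* Subtracting the equations (4) for $i$ and $j$ gives the exact identity

$$
(w_i-w_j)\sum_kq'_{k,j}=\sum_k\Delta_k\,(w_k+w_i).\tag{13}
$$

The sum on the left tends to $D=nb/(1+b)+L/2>1$. So $u=(1+b)/D$ and $v=2/D$.

*MC2.* The score difference is $\sum_k\Delta_kw_k-(w_i-w_j)/2$, with $w$ as for RC. Therefore

$$
u=b-\frac{1+b}{2D},\qquad v=1-\frac1D>0,\qquad u-v=(b-1)\Big(1-\frac1{2D}\Big)>0.
$$

*WU2.* The Lagrange conditions for (5) say that $\sum_k\psi(q'_{i,k},w_i,w_k)$ does not depend on $i$, where

$$
\psi(p,x,y)=(1-p)\big(py-(1-p)x\big).
$$

At $p=x/(x+y)$ we have $\partial_p\psi=y$ and $\partial_x\psi=-(1-p)^2$. Subtract the conditions for $i$ and $j$ and apply the mean value theorem. This gives

$$
0=\sum_k(\bar w_k+o(1))\Delta_k-(D'+o(1))(w_i-w_j),
$$

where $D'=nb^2/(1+b)^2+L/4$. So $u=b/D'$ and $v=1/D'$. ∎

## D. Proof of Theorem 5

Use the two-tier model with $n=s-1$, so that $L=K-s+1\ge2$. Put $d=s-r$. Then $h_s=0$, $h_r=d$ and $G=1/d$, and (6) becomes

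$$
\kappa=1-\frac d{d+1}\,(H_{s-1}-H_d).
$$

This is negative exactly when (8) holds. Lemmas 4(a) and 2 give the result. For ranks $(11,12)$, condition (8) is $H_{11}>3$, and $H_{11}=83711/27720>3$. ∎

## E. Proof of Theorem 6

By Lemmas 4(b) and 2, it suffices to verify (7).

**(a)** Here $h_r=2$, $h_s=1$, $G=1/4$, $\tau_r=H_n-3/2$ and $\tau_s=H_n-1$. Hence

$$
b=2,\qquad\nu=\frac12,\qquad\kappa=-\frac{H_n-9/2}6.
$$

Condition (7) becomes $L/8<n(H_n-9/2)/27$, which is the hypothesis.

**(b)** Take $n=t_0+g$, with $g\ge m$ to be chosen. On the ranks used by $\lambda$, we have $h_t=g+d_t$, where $d_t=t_0+1-t\in[1,m]$. Thus $b\le2$, $\nu\le1$ and $\tau_t=\ln n+O_{m,g}(1)$. By (6), uniformly in $\lambda$,

$$
\kappa=-\gamma\ln n+O_{m,g}(1),\qquad
\gamma=\frac{E[1/(h_r+1)]}{E[1/h_r]}-\frac{E[1/(h_s+1)]}{E[1/h_s]}.
$$

For $t=r$ and for $t=s$, expansion in $1/g$ gives

$$
\frac{E[1/(h_t+1)]}{E[1/h_t]}=1-\frac{E[1/(h_t(h_t+1))]}{E[1/h_t]}=1-\frac1g+\frac{E[d_t]+1}{g^2}+O_m(g^{-3}).
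$$

Since $d_r-d_s\ge1$, we can fix $g$, depending only on $m$, such that $\gamma\ge1/(2g^2)$. For large $n$, it follows that $\kappa\le-\ln n/(4g^2)$. As $b/(1+b)^2\ge2/9$, the left side of (7) is at most

$$
-\frac{n\ln n}{18g^2}+\frac K4.
$$

With $c=6g^2$, this is negative for all $n\ge cK/\ln K$ once $K$ is large. ∎

## F. Proof of Proposition 7

Let $U$ be the set of items on the last three ranks. The last few strong finishing times are $\ln n+O_P(1)$. Hence, up to an event of vanishing probability, a weak item belongs to $U$ exactly when it finishes after time $\ln n$. With $P_0=e^{-\xi_i-\xi_j}$, this gives

$$
P(a_i,a_j\in U)\to P_0,\qquad P(a_i\in U,\ a_j\notin U)\to P_0(e^{\xi_j}-1).
$$

Given the first event, $a_i$ is observed to beat a strong item with probability asymptotic to $\theta_i$. It is observed to lose to one with probability asymptotic to $\theta_i/W$, where $W=\theta_i+\theta_j$. Given the second event, these probabilities are asymptotic to $\theta_i/2$ and $\theta_i$. Therefore

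$$
\alpha_i\sim P_0\,\theta_i\,\frac{1+e^{\xi_j}}2,\qquad\beta_i\sim P_0\,\frac{\theta_i}W.
$$

Moreover, $q_{i,j},q_{j,i}\le\theta_i\theta_j$, so $e_i$ is negligible in (12). Thus $w_i\sim W(1+e^{\xi_j})/2$, and the same holds with $i$ and $j$ exchanged. ∎

## G. Proof of Theorem 8

Form a *core* of $M=m+n+1$ items:

- $m$ items of fixed weights $\theta_1>\dots>\theta_m>1$;
- $n$ unit items, of weight 1;
- one item of weight $\eta=\ln5/\ln n$.

Add $L$ dummy items of weight $\epsilon$, and observe ranks $(M-1,M)$. We choose first $n$, then $L$, and then $\epsilon$.

**The limit matrix.** As $\epsilon\to0$, the win rates converge to values in $(0,1)$ that do not depend on $L$. Between core items they converge to the win rates of the core alone, and between dummies they equal $1/2$.

Now consider a core item $a_i$ and a dummy $a_z$. Let $\mu_{i,v}$ denote (2) for the set $\{a_i,a_v\}$, computed within the core. Two dummies appear on the first $M$ ranks with probability $O(\epsilon^2)$. Conditioning on the two core items left after $M-2$ draws therefore gives

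$$
q_{i,z}=\epsilon\theta_i\sum_{v\ne i}\frac{\mu_{i,v}}{\theta_v}+O(\epsilon^2),\qquad
q_{z,i}=\epsilon\theta_i\sum_{v\ne i}\frac{\mu_{i,v}}{\theta_i+\theta_v}+O(\epsilon^2),
$$

where the sums run over the core. Let $\omega_i$ be the limit of $q_{i,z}/q_{z,i}$.

**Choice of $n$.** Suppose $\theta_i=x\ge1$. The substitution $u=ne^{-t}$ in (2) gives

$$
n^x\mu_{i,v}=\int_0^nu^{x-1}(u/n)^{\theta_v}\prod_{l\ne i,v}\big(1-(u/n)^{\theta_l}\big)\,du.
$$

We have $(u/n)^\eta\to1/5$, and the product is at most $e^{-u/2}$ for $n\ge4$. By dominated convergence, $n^x\mu_{i,v}$ tends to $\Gamma(x)/5$ if $\theta_v=\eta$, and to zero if $\theta_v>1$. Its sum over the unit items tends to $4\Gamma(x+1)/5$. Hence

$$
\eta\,\omega_i\longrightarrow\Big(\frac1x+\frac{4x}{x+1}\Big)^{-1}.
$$

The expression in parentheses has derivative $4/(x+1)^2-1/x^2$, which is positive for $x>1$. So we can fix $n\ge\max(m,6)$ such that

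$$
\omega_1<\dots<\omega_m<\omega_k\qquad\text{for every unit item }a_k.\tag{14}
$$

**Choice of $L$.** Consider the limit matrix as $L\to\infty$. We show that each method eventually respects the inequalities (14).

The additive scores of core items are $Lf(q'_{i,z})+O(1)$. This covers Borda, BTL(R), LS and Price.

In (4), the dummies have a common score, which we normalize to 1. The win rates are bounded away from 0 and 1, so every $w_i=\sum_kq'_{i,k}w_k/\sum_kq'_{k,i}$ is within a constant factor of the mean score. All scores are thus bounded, and

$$
w_i=\frac{Lq'_{i,z}+O(1)}{Lq'_{z,i}+O(1)}\to\omega_i.
$$

The MC2 score is then $Lq'_{i,z}+O(1)$.

For WU2, normalize $\sum_kw_k=L$. By uniqueness, the dummies have a common score $w_z$. The feasible vector proportional to $\omega_i$ on the core and to 1 on the dummies gives (5) a value $O(1)$. At the minimizer, it follows that

$$
L\sum_{i\text{ in the core}}(q'_{z,i}w_i-q'_{i,z}w_z)^2=O(1).
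$$

So $w_i=\omega_iw_z+O(L^{-1/2})$. The constraint then gives $w_z\to1$, and hence $w_i\to\omega_i$.

Fix $L$ so large that all nine methods respect (14). By Lemma 2, this persists for small $\epsilon>0$ and after tied weights are separated. The $m$ best items then appear in reverse order, behind all $n\ge m$ unit items. ∎

## H. Proof of Theorem 9

**(a)** By (1), $q_{i,j}/q_{j,i}=v_i/v_j$, where $v_i=1/(\sum_k\theta_k-\theta_i)$ for ranks $(1,2)$ and $v_i=\theta_i$ for ranks $(K-1,K)$. In both cases $v$ has the same order as $\theta$.

Thus SST holds strictly, and the additive methods give the right order. The vector $v$ solves (3) and (4) and makes (5) zero. The MC2 score is proportional to $\sum_{k\ne i}v_iv_k/(v_i+v_k)$, which has the same strict order as $v$ because $K\ge3$. Lemma 2 gives consistency.

**(b)** Let $\theta_i>\theta_j$ and $\rho=\theta_j/\theta_i$. Each factor in (1) lies in $(1,1/\rho]$, and it equals $1/\rho$ exactly when $t=K$. We claim that, for $k\ne i,j$,

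$$
q_{k,i}\le\rho\,q_{k,j}\qquad\text{and}\qquad q_{i,k}>\rho\,q_{j,k}.\tag{15}
$$

For the first inequality, exchange $a_i$ and $a_j$ in a ranking where $a_j$ is last. The product (1) contains the factor with $t=K$, so it is at least $1/\rho$.

For the second, exchange them in a ranking where $a_j$ has rank $r\le2$. If $a_i$ was behind $a_j$, the probability increases. Otherwise $a_i$ was first and $a_j$ second, and the probability is divided by a single factor smaller than $1/\rho$.

Together with $q'_{i,j}>1/2$, (15) gives $q'_{i,k}>q'_{j,k}$ for all $k$. This proves SST and settles the additive methods. By (13), it also settles RC, MC3 and WU1.

For BTL and HT, suppose $w_i\le w_j$. Each summand of (3) is decreasing in $w_i$. By (15), for $k\ne i,j$, the $k$th summand in the equation for $i$ is therefore at least $\rho$ times the $k$th summand in the equation for $j$. The remaining summands in these two equations are $T$ and $-T$, where

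$$
T=\frac{q_{i,j}w_j-q_{j,i}w_i}{w_i+w_j}>0.
$$

Subtracting $\rho$ times the equation for $j$ from the equation for $i$ gives $0\ge(1+\rho)T$, a contradiction. Lemma 2 again gives consistency.

**(c)** Give $a_1$ the weight $z$. Add $n=s-2\ge1$ unit items and $K-s+1\ge2$ weak items of distinct weights $\epsilon\xi_i$ and total weight $W$. Let $a_i$ be weak, and let $z\to\infty$ with $\epsilon$ fixed. Each item $a_l$ drawn before $a_1$ contributes a factor asymptotic to $\theta_l/z$.

If $a_i$ has rank $r$ and $a_1$ has rank $s$, then $n$ other items precede $a_1$. Summing over these items and their orders gives

$$
\lim_{z\to\infty}z^{s-1}q_{i,1}=n!\,\theta_i\,\big(1+n(W-\theta_i)+O(\epsilon^2)\big).
$$

Now let $a_1$ have rank $r$ and $a_i$ have rank $s$. The rankings in which $a_i$ is the first weak item contribute $c\,\theta_i$ to $\lim z^{r-1}q_{1,i}$, where $c$ is of order $1/\epsilon$ and does not depend on $i$. In all other rankings, two weak items are drawn while a unit item remains, so these contribute $O(\epsilon^2)$. Hence

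$$
\lim_{z\to\infty}z^{r-s}\,\frac{q_{1,i}}{q_{i,1}}=\frac c{n!}\,\big(1-nW+n\theta_i+O(\epsilon^2)\big).
$$

Fix $\epsilon$ so small that this limit is strictly increasing in $\theta_i$ on the weak items. Then SST fails for large $z$.

Price orders the items by $-\sum_{k\ne i}q_{k,i}/q_{i,k}$. For $k\ne1$, (1) bounds the summand by $\max(1,\theta_k/\theta_i)^{s-r}$, independently of $z$. For large $z$, the term $k=1$ therefore decides the order of the weak items, and it reverses them. Lemma 2 lets us make the weights distinct.

**(d)** Take $n=K-d-1$ unit items and a set $U_0$ of $d+1$ weak items, with weights

$$
\theta_l=\xi_l\,\frac{\ln\ln n}{\ln n},\qquad\text{so that}\qquad n^{-\theta_l}=(\ln n)^{-\xi_l}.
$$

Choose three weak items $a_i,a_j,a_k$. Put $\xi_i=2$, let $\xi_k$ be a large constant to be fixed below, and put $\xi_l=1/d$ for the other $d-1$ weak items, including $a_j$. Write $\xi(V)=\sum_{l\in V}\xi_l$.

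Let $\Lambda(l,V)$ be the probability that $a_l$ is last in a PL ranking of $V$. Conditioning on the set of items on the last $d+1$ ranks gives

$$
q_{i,k}=\theta_i\sum_{|U|=d+1,\ U\ni i,k}\mu(U)\,\Lambda(k,U\setminus\{i\}),\tag{16}
$$

and likewise for every ordered pair. With $W=\theta(U_0)$, we have

$$
\mu(U_0)=\frac1W\prod_{l=1}^n\frac l{l+W}=(\ln n)^{1-\xi(U_0)+o(1)}.
$$

Next, consider the sets $U$ that consist of a given weak part $V$ and $p=d+1-|V|\ge1$ unit items. Substituting $u=ne^{-t}$ in (2) and using dominated convergence as in Appendix G, their total $\mu$-value is asymptotic to

$$
n^{-\theta(V)}\,\frac{\Gamma(p)}{p!}=\frac{(\ln n)^{-\xi(V)}}p.
$$

For the pair $\{i,k\}$, we have $\xi(U_0\setminus\{i,k\})<1$. So $U_0$ dominates (16) in both directions, and its $\Lambda$-factors are positive constants. For the pair $\{j,k\}$, we have $\xi(U_0\setminus\{j,k\})\ge2$. So the sets with $V=\{j,k\}$ dominate, and their $\Lambda$-factors tend to 1. Therefore

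$$
\frac{q_{i,k}}{q_{k,i}}\to\frac{\xi_i}{\xi_k}\cdot\frac{\Lambda(k,U_0\setminus\{i\})}{\Lambda(i,U_0\setminus\{k\})},\qquad
\frac{q_{j,k}}{q_{k,j}}\to\frac{\xi_j}{\xi_k}.
$$

Now $\Lambda(k,U_0\setminus\{i\})\le\xi_j/(\xi_j+\xi_k)$, while $\Lambda(i,U_0\setminus\{k\})$ does not depend on $\xi_k$. For large $\xi_k$, the first limit is thus smaller than the second, although $\theta_i>\theta_j$. So SST fails for all large $n$, and by continuity it still fails after tied weights are separated. ∎
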